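# Optimal Bounded-Width Abstractions for Finite-Horizon POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of verifying a partially observable Markov decision process (POMDP) grows exponentially with its *width*, the largest number of states that share an observation. Abstraction refinement looks for a narrower system that simulates the POMDP, but it is not guaranteed to find one when one exists. We determine the best upper bound on a finite-horizon failure probability that a forward-simulation abstraction of width $k$ can prove. The abstractions may merge states, have arbitrarily many states and observations, and carry weights that sum to more than one. We show that it suffices to run the original POMDP with an additional random signal. An abstraction within a factor $1+\varepsilon$ of the optimum can be constructed in time $N^{O(k)}$, where $N$ is the model size plus the horizon plus $1/\varepsilon$. For $r$ components that synchronize on actions, time $N^{O(kr)}$ suffices to match every choice of width-$k$ component abstractions within the same factor. Under the Exponential Time Hypothesis these exponents are optimal up to a constant factor. In contrast, finding an abstraction with a bounded number of states is NP-hard, even when four states suffice.

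## I. Introduction

POMDPs model probabilistic systems in which decisions are made with incomplete information. A typical safety specification requires that, under every observation-based adversary, the probability of failing within $H$ steps is at most $p$. Deciding this is PSPACE-hard [2]. Grid methods approximate the probability in time exponential in the number of states that share an observation. We call the largest such number the *width* of the system. Widths multiply under parallel composition.

Abstraction replaces the system by a simpler one whose safety implies that of the original. Zhang, Wu and Lin [1] asked what form an abstraction of a POMDP should take and how to find one. They proposed weighted automata with observation labels, a *safe simulation* relation, and a counterexample-guided abstraction refinement (CEGAR) loop that splits the classes of a partition. The loop is complete because, at worst, it rebuilds the concrete system. Nothing forces it to stop earlier when a good abstraction exists.

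This leaves the premise of the method open: *if a narrow abstraction proves the specification, is verification tractable?* In this article we show that it is, up to an arbitrarily small relative error in the threshold. We also identify the best abstractions of each width.

### A. Our contributions

All horizons are finite unless stated otherwise. "Abstraction" refers to the forward simulation of Definition 2, which includes safe simulation.

- We give an exact formula for the best bound provable by abstractions of width $k$. Abstractions that only reveal information to the adversary approach this bound. Merging states and inflating weights therefore gain nothing at a given width (Theorem 1).
- We construct a $(1+\varepsilon)$-optimal abstraction of width $k$ in time $N^{O(k)}$. For $r$ components we compute, in time $N^{O(kr)}$, a sound bound that matches all width-$k$ component abstractions within the same factor, although their composition can have width $k^r$ (Theorem 2). For one component the guarantee extends to nested safe-PCTL (Corollary 1).
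- Under the Exponential Time Hypothesis (ETH), time $N^{\Omega(kr)}$ is needed even when the abstractions are given (Theorem 3). Not knowing them costs only a constant factor in the exponent.
- Bounding the number of states, as partition refinement tries to do, makes the search NP-hard (Theorem 4).

The optimal abstraction can have more states than the concrete system. It is useful because it is narrow and comes with a linear certificate of its bound.

### B. Related work

CEGAR for fully observable probabilistic systems was developed in [3], [4], and weighted abstractions in [5]. Matching a state with a distribution comes from Segala's forward simulation [6].

The ingredients of our algorithm are classical. Zhang and Liu [7] approximate a POMDP by adding an oracle that names a region containing the state. Upper bounds from belief grids and linear programming go back to [8], [9], and are developed further in [10], [11]. Realizing a decomposition of a belief by a signal is the splitting lemma of [12]. To our knowledge, the new point is that one fixed grid of sparse beliefs competes with *every* abstraction of the corresponding width.

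The closest complexity result is the algorithm of Even-Dar, Kakade and Mansour [14], which is exponential only in the rank of the POMDP. Lossless linear compression [13] also needs exact low-dimensional structure. We assume only that some unknown narrow system dominates the given one.

Our approach is inspired by two results in which local consistency exploits a hidden small structure without finding it, one in constraint satisfaction [15] and one in proof complexity [16].

### C. Outline of the article

Section II fixes notation and Section III defines abstractions. Section IV characterizes the optimal abstraction, and Section V computes it. Section VI gives lower bounds, Section VII gives examples, and Section VIII concludes.

## II. Preliminaries

### A. System models

**Definition 1.** A *weighted system* is a tuple $(S,\bar s,A,(T_a)_{a\in A},Z,\ell)$, where

- $S$ is a finite set containing the initial state $\bar s$ and a failure state $\top$;
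- $A$ is a finite set of actions, and each $T_a$ is a nonnegative $S\times S$ matrix;
- $\ell:S\to Z$ assigns observation labels.

The state $\top$ has a label of its own, also written $\top$. Its only transition under each action is a self-loop of weight one. The *width* is the largest number of states with the same label. The system is a *POMDP* if all row sums are at most one. Missing mass means that the run ends safely.

A POMDP with a random observation function takes this form once the last observation is made part of the state [1].

All vectors are nonnegative row vectors. We write $e_s$ for the unit vector at $s$, $|x|$ for the sum of the entries of $x$, and $x_z$ for the restriction of $x$ to label $z$. A vector is *local* if it is supported on one label. It is *$k$-sparse* if it is local and has at most $k$ nonzero entries.

### B. Adversaries and specifications

An adversary chooses actions from the history of labels and actions. Let $V_t(x)$ be the largest total weight of paths that reach $\top$ within $t$ steps, from initial weights $x$. Then
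$$V_0(x)=x(\top),\qquad V_t(x)=\sum_{z\in Z}\max_{a\in A}V_{t-1}(x_zT_a).\tag{1}$$
The function $V_t$ is a maximum of nonnegative linear functions, so it is monotone, positively homogeneous and subadditive. It is also *additive over labels*: $V_t(x)=\sum_zV_t(x_z)$.

Fix a horizon $H\ge1$. The *value* of a system $\mathcal Q$ is $\operatorname{val}(\mathcal Q)=V_H(e_{\bar s})$. To check $P_{\le p}[\phi_1\,\mathcal U^{\le H}\phi_2]$, merge the $\phi_2$-states into $\top$ and delete the states that satisfy neither formula. The specification then reads $\operatorname{val}(\mathcal Q)\le p$.

### C. Parallel composition

Let $\mathcal P_1,\dots,\mathcal P_r$ share their actions. Fix a set of *bad* label tuples, given by a Boolean formula, that includes every tuple containing $\top$. The composition $\mathcal P_1\|\cdots\|\mathcal P_r$ has tuples as states and labels, and matrices $T^1_a\otimes\cdots\otimes T^r_a$. All states with a bad label are merged into $\top$. Interleaving is the special case in which an action leaves the other components unchanged.

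Write $V_t(x_1,\dots,x_r)$ for $V_t$ at the image of $x_1\otimes\cdots\otimes x_r$. This function has the four properties above in each argument. For nonzero local arguments,
$$V_t(x_1,\dots,x_r)=\begin{cases}\prod_i|x_i|&\text{if their label tuple is bad},\\0&\text{if it is not bad and }t=0,\\ \max_aV_{t-1}(x_1T^1_a,\dots,x_rT^r_a)&\text{otherwise.}\end{cases}\tag{2}$$

## III. Abstraction and simulation relation

### A. Forward simulation

Let $\mathcal P$ be a POMDP and $\mathcal Q$ a weighted system with the same actions. Objects of $\mathcal Q$ carry the mark $\sharp$. Let $R$ be a set of pairs $(s,w)$, where $s$ is a state of $\mathcal P$ and $w$ is a vector over the states of $\mathcal Q$. Write $x\sqsubseteq y$ if there are finitely many $(s_i,w_i)\in R$ and $c_i\ge0$ such that
$$x\le\sum_ic_ie_{s_i},\qquad\sum_ic_iw_i\le y.\tag{3}$$
By decreasing the $c_i$ we can always make the first inequality an equality.

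**Definition 2.** $\mathcal Q$ is an *abstraction* of $\mathcal P$ if there are a map $\pi:Z^\sharp\to Z$ and a set $R$ containing $(\bar s,e_{\bar s^\sharp})$ such that every $(s,w)\in R$ satisfies the following.

1. Either $w=e_\top$, or else $s\ne\top$, $|w|\ge1$, and $w$ is local with a label $\zeta\ne\top$ such that $\pi(\zeta)=\ell(s)$.
2. $e_sT_a\sqsubseteq wT^\sharp_a$ for every action $a$.

So the abstract adversary sees at least what the concrete one sees, and the abstraction may give up on a state by declaring failure. In a composition of abstractions, a label tuple is bad if it contains $\top$ or if its image under the maps $\pi$ is bad.

**Remark.** A safe simulation [1] relates states $s$ and $q$ that have equal labels and propositions. For each action it requires a nonnegative weight function, supported on related pairs, with row sums $T_a(s,\cdot)$ and column sums at most $T^\sharp_a(q,\cdot)$. This is the case of Definition 2 in which $w=e_q$ and $\pi$ is the identity. In particular, the quotients of [1], with weights $\max_{s\in c}\sum_{s'\in c'}T_a(s,s')$ between classes $c$ and $c'$, are abstractions.

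**Example 1.** Let $\Gamma$ be a 3-uniform hypergraph with at least one edge. The POMDP $\mathcal P_\Gamma$ has states $\bar s$, $\top$, and the vertices of $\Gamma$, which share a label of their own. Its actions are the edges and the vertices. From $\bar s$, an edge leads to each of its three vertices with probability $1/3$. From a vertex $u$, the action $u$ leads to $\top$. All other choices end the run. For $H=2$ the value is $1/3$.

If $\Gamma$ has a 2-colouring with no monochromatic edge, merging the colour classes gives a four-state quotient of value $2/3$.

### B. Narrow abstractions split beliefs

**Lemma 1.** If $x\sqsubseteq y$, then $|x|\le|y|$, $x(\top)\le y(\top)$, and $xT_a\sqsubseteq yT^\sharp_a$ for all $a$.

*Proof.* The first two claims hold because every $w_i$ in (3) has $|w_i|\ge1$, and $\top$ is paired only with $e_\top$. The relation $\sqsubseteq$ is preserved by nonnegative combinations, by decreasing the left side, and by increasing the right side. The third claim therefore follows from condition 2. ∎

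The next lemma is the only place where we use a bound on the width of a competing abstraction. It cuts a concrete vector into sparse pieces while only rescaling the abstract vector within each label.

**Lemma 2.** Let $\mathcal Q$ have width at most $k$, and let $x\sqsubseteq y$. There are finitely many $k$-sparse vectors $x_j$, abstract labels $\zeta_j$ and numbers $\theta_j\ge0$ such that
$$x=\sum_jx_j,\qquad x_j\sqsubseteq\theta_j\,y_{\zeta_j},\qquad\sum_{j:\,\zeta_j=\zeta}\theta_j\le1\quad\text{for every }\zeta .$$

*Proof.* Take (3) with $x=\sum_ic_ie_{s_i}$ and all $c_i>0$. Let $I_\zeta$ be the set of indices $i$ for which $w_i$ has label $\zeta$.

Each $i\in I_\top$ gives the piece $c_ie_{s_i}\sqsubseteq c_ie_\top$, with $\theta=c_i/y(\top)$. These numbers sum to at most one.

For $\zeta\ne\top$ with $I_\zeta$ nonempty, put $b=\sum_{i\in I_\zeta}c_iw_i\le y_\zeta$ and consider
$$D=\Big\{c'\in\mathbb R_{\ge0}^{I_\zeta}:\ \sum_{i\in I_\zeta}c'_iw_i=b\Big\}.$$
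This polyhedron is bounded because $|w_i|\ge1$. It is defined by at most $k$ equations, one for each state with label $\zeta$. Each of its vertices therefore has at most $k$ nonzero coordinates, as in Carathéodory's theorem.

Write $(c_i)_{i\in I_\zeta}$ as a convex combination $\sum_j\theta_jc^j$ of vertices of $D$, and put $x_j=\theta_j\sum_ic^j_ie_{s_i}$. All the states involved have label $\pi(\zeta)$, so $x_j$ is $k$-sparse. Also $x_j\sqsubseteq\theta_jb\le\theta_jy_\zeta$. The pieces obtained from all labels sum to $x$. ∎

## IV. The optimal abstraction

### A. Revealing abstractions

**Definition 3.** A *splitting scheme* for $\mathcal P$ consists of finite sets $G_0,\dots,G_H$ of nonzero $k$-sparse vectors, with $e_{\bar s}\in G_H$, and numbers $v_t(g)$ for $g\in G_t$. We require $v_0(g)=g(\top)$. For each $t\ge1$, $g\in G_t$ and $a\in A$, we require coefficients $c_{g'}\ge0$, indexed by $g'\in G_{t-1}$, with
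$$gT_a\le\sum_{g'}c_{g'}g',\qquad\sum_{g'}c_{g'}v_{t-1}(g')\le v_t(g).\tag{4}$$

A scheme defines a POMDP as follows. First add all unit vectors to $G_0$. The states are the triples $(t,g,s)$ with $g\in G_t$ and $g(s)>0$, and the label of such a triple is $(t,g)$. All triples with $s=\top$ are identified with the failure state. The initial state is $(H,e_{\bar s},\bar s)$.

For $t\ge1$, let $h=\sum_{g'}c_{g'}g'$ be the vector in (4). If $T_a(s,s')>0$, then $h(s')>0$, and action $a$ leads from $(t,g,s)$ to $(t-1,g',s')$ with probability
$$T_a(s,s')\,\frac{c_{g'}g'(s')}{h(s')}.$$
From $(0,g,s)$ it leads to $(0,e_{s'},s')$ with probability $T_a(s,s')$.

This system runs $\mathcal P$ and, after each step, shows the adversary a random signal $g'$ that leaves at most $k$ states possible. We call it a *revealing abstraction*.

**Lemma 3.** The revealing abstraction is an abstraction of $\mathcal P$. Its width is at most $k$ and its value is at most $v_H(e_{\bar s})$.

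*Proof.* The fractions $c_{g'}g'(s')/h(s')$ sum to one over $g'$. Hence the pairs $(s,e_{(t,g,s)})$ satisfy Definition 2, where $\pi(t,g)$ is the label of $g$. The width bound is immediate.

Let $\tilde g$ be the copy of $g\in G_t$ on the states $(t,g,\cdot)$. Since $gT_a\le h$, we have $\tilde gT^\sharp_a\le\sum_{g'}c_{g'}\tilde g'$. We show by induction that $V^\sharp_t(\tilde g)\le v_t(g)$. This is clear for $t=0$. For $t\ge1$ and every $a$, monotonicity, homogeneity and subadditivity give
$$V^\sharp_{t-1}(\tilde gT^\sharp_a)\le\sum_{g'}c_{g'}v_{t-1}(g')\le v_t(g).$$
As $\tilde g$ is local, (1) completes the induction. ∎

### B. The best bound of a given width

For $k$-sparse $g$ and arbitrary $x$, define
$$B_0(g)=g(\top),\qquad B_t(g)=\max_aU_{t-1}(gT_a),$$
$$U_t(x)=\inf\Big\{\sum_jB_t(g_j):\ x=\sum_jg_j\text{ is a finite sum of }k\text{-sparse vectors}\Big\}.$$
These functions are positively homogeneous and depend only on $\mathcal P$ and $k$. Put $\operatorname{opt}_k(\mathcal P)=U_H(e_{\bar s})=B_H(e_{\bar s})$.

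**Theorem 1.** For every POMDP $\mathcal P$, finite horizon $H$ and $k\ge1$,
$$\operatorname{val}(\mathcal P)\le\operatorname{opt}_k(\mathcal P)=\inf\{\operatorname{val}(\mathcal Q):\mathcal Q\text{ is an abstraction of }\mathcal P\text{ of width at most }k\}.$$
The infimum is unchanged if it is restricted to revealing abstractions.

*Proof.* For every decomposition $x=\sum_jg_j$, subadditivity and induction on $t$ give $V_t(x)\le\sum_jV_t(g_j)\le\sum_jB_t(g_j)$. Hence $V_t\le U_t$.

Next let $\mathcal Q$ be an abstraction of width at most $k$. We show by induction that $x\sqsubseteq y$ implies $U_t(x)\le V^\sharp_t(y)$. The case $t=0$ is part of Lemma 1. For $t\ge1$, split $x$ by Lemma 2. Lemma 1 gives $x_jT_a\sqsubseteq\theta_jy_{\zeta_j}T^\sharp_a$, so
$$U_t(x)\le\sum_j\max_aU_{t-1}(x_jT_a)\le\sum_j\theta_j\max_aV^\sharp_{t-1}(y_{\zeta_j}T^\sharp_a)\le V^\sharp_t(y).$$
Thus $\operatorname{opt}_k(\mathcal P)\le\operatorname{val}(\mathcal Q)$.

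Conversely, fix $\eta>0$ and put $G_H=\{e_{\bar s}\}$. For each $g\in G_t$ and each $a$, decompose $gT_a$ into nonzero $k$-sparse vectors $g_j$ with
$$\sum_jB_{t-1}(g_j)\le U_{t-1}(gT_a)+\eta|g|.$$
Let $G_{t-1}$ consist of all these pieces. Since $\sum_j|g_j|\le|g|$, the numbers $v_t(g)=B_t(g)+t\eta|g|$ satisfy (4). Lemma 3 gives a revealing abstraction of value at most $\operatorname{opt}_k(\mathcal P)+H\eta$. ∎

## V. Computing the optimal abstraction

### A. The algorithm

Let $\mathcal P=\mathcal P_1\|\cdots\|\mathcal P_r$, where the components are POMDPs with rational probabilities. A single POMDP is the case $r=1$ with $\top$ as the only bad label. Let $1/\varepsilon$ be a positive integer. Let $N$ be the bit size of the components and of the formula for bad labels, plus $H+1/\varepsilon$. We may assume $k\le N$, since no vector of a component has more nonzero entries.

Let $\lambda$ be the least positive transition probability in the components. Put
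$$\delta=\frac{\varepsilon}{4rH},\qquad\tau=\frac{\varepsilon\lambda^{rH}}{4rH(k+1)}.$$
The grid $G^i$ consists of the $k$-sparse vectors of $\mathcal P_i$ whose largest entry is $1$ and whose nonzero entries are powers of $(1+\delta)^{-1}$ lying in $[\tau,1]$. It contains all unit vectors.

For $\mathbf g=(g_1,\dots,g_r)\in G^1\times\cdots\times G^r$, write $\|\mathbf g\|=\prod_i|g_i|\ge1$. A *table* is a function $f$ on these tuples with $0\le f(\mathbf g)\le\|\mathbf g\|$. Given a table, consider the linear program
$$\min\Big\{\sum_{g'\in G^i}c_{g'}f(g_1,\dots,g',\dots,g_r):\ c\ge0,\ \sum_{g'}c_{g'}g'\ge g_iT^i_a\Big\},\tag{5}$$
where $g'$ is in position $i$. Covering $g_iT^i_a$ by unit vectors shows that its value is at most $\|\mathbf g\|$.

Define $(L_{i,a}f)(\mathbf g)$ by rounding this value up to a multiple of $\tau$ and then taking the minimum with $\|\mathbf g\|$. Thus $L_{i,a}f$ is a table, and each entry lies between the value of (5) and that value plus $\tau$.

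**Algorithm 1.**

1. If a graph search shows that $\top$ is unreachable within $H$ steps, return $0$.
2. For $t=0,\dots,H$ and every grid tuple $\mathbf g$, compute
$$v_t(\mathbf g)=\begin{cases}\|\mathbf g\|&\text{if the label tuple of }\mathbf g\text{ is bad},\\0&\text{if it is not bad and }t=0,\\ \max_a\,(L_{1,a}\cdots L_{r,a}v_{t-1})(\mathbf g)&\text{otherwise.}\end{cases}$$
3. Return $v=v_H(e_{\bar s_1},\dots,e_{\bar s_r})$.

### B. Soundness and optimality

For the analysis, fix abstractions $\mathcal Q_i$ of $\mathcal P_i$ of width at most $k$. The algorithm never sees them. Let $F$ be a nonnegative function of $r$ abstract vectors. Say that a table $f$ is *$m$-dominated* by $F$ if
$$f(\mathbf g)\le(1+\delta)^m\big(F(y_1,\dots,y_r)+m(k+1)\tau\|\mathbf g\|\big)$$
whenever all $y_l$ are local and $g_l\sqsubseteq y_l$ for all $l$.

**Lemma 4.** Let $F$ be positively homogeneous and additive over labels in its $i$th argument. If $f$ is $m$-dominated by $F$, then $L_{i,a}f$ is $(m+1)$-dominated by
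$$F'(y_1,\dots,y_r)=F(y_1,\dots,y_iT^{\sharp i}_a,\dots,y_r).$$

*Proof.* Fix $\mathbf g$ and local vectors $y_l$ with $g_l\sqsubseteq y_l$. Put $x=g_iT^i_a$ and $y=y_iT^{\sharp i}_a$. Then $x\sqsubseteq y$ and $|x|\le|g_i|$. Split $x$ by Lemma 2 and discard zero pieces.

Let $c_j$ be the largest entry of $x_j$. In $x_j/c_j$, set the entries below $\tau$ to zero and round the others up to the nearest power of $(1+\delta)^{-1}$. The result is a vector $g'_j\in G^i$ with
$$c_jg'_j\le(1+\delta)x_j,\qquad x_j\le c_jg'_j+d_j,\qquad|d_j|\le k\tau|x_j|,$$
where $d_j$ consists of the discarded entries of $x_j$. In particular, $g'_j\sqsubseteq(1+\delta)\theta_jy_{\zeta_j}/c_j$.

We obtain a feasible solution of (5) by giving coefficient $c_j$ to $g'_j$ and covering $\sum_jd_j$ by unit vectors. The unit vectors cost at most $k\tau\|\mathbf g\|$. By domination and homogeneity, and since $\sum_jc_j|g'_j|\le(1+\delta)|g_i|$, the other terms cost at most
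$$(1+\delta)^{m+1}\Big(\sum_j\theta_jF(y_1,\dots,y_{\zeta_j},\dots,y_r)+m(k+1)\tau\|\mathbf g\|\Big).$$
Here $y_{\zeta_j}$ is the restriction of $y$, placed in position $i$. Additivity over labels and the bound on the $\theta_j$ show that the sum is at most $F'(y_1,\dots,y_r)$. Rounding adds at most $\tau\le\tau\|\mathbf g\|$. ∎

**Theorem 2.** Algorithm 1 runs in time $N^{O(kr)}$. For all abstractions $\mathcal Q_i$ of $\mathcal P_i$ of width at most $k$, its output satisfies
$$\operatorname{val}(\mathcal P_1\|\cdots\|\mathcal P_r)\le v\le(1+\varepsilon)\operatorname{val}(\mathcal Q_1\|\cdots\|\mathcal Q_r).$$
For a single POMDP it also yields, within the same time, an abstraction of width at most $k$ and value at most $(1+\varepsilon)\operatorname{opt}_k(\mathcal P)$.

*Proof.* Suppose first that step 1 returns $0$. Then $\operatorname{val}(\mathcal P)=0$ and both inequalities hold. For $r=1$, making every state observable gives an abstraction of width one and value zero. Otherwise an adversary can follow a fixed path to $\top$, so $\operatorname{val}(\mathcal P)\ge\lambda^{rH}$.

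*Soundness.* Suppose $f\ge F$ on the grid, where $F$ is a function of concrete vectors that is monotone, homogeneous and subadditive in argument $i$. Then every feasible solution of (5) costs at least $F(g_1,\dots,g_iT^i_a,\dots,g_r)$. Applying this for $i=r,\dots,1$ and using (2), we get $v_t\ge V_t$ by induction.

*Optimality.* Let $\mathcal Q=\mathcal Q_1\|\cdots\|\mathcal Q_r$. We show that $v_t$ is $rt$-dominated by $V^\sharp_t$. Let $g_l\sqsubseteq y_l$ with each $y_l$ local.

If the label tuple of $(y_1,\dots,y_r)$ is bad, Lemma 1 gives
$$v_t(\mathbf g)\le\|\mathbf g\|\le\prod_l|y_l|=V^\sharp_t(y_1,\dots,y_r).$$
Otherwise the label of each $g_l$ is the image under $\pi$ of the label of $y_l$, so $\mathbf g$ is not bad either. For $t=0$ we then have $v_0(\mathbf g)=0$. For $t\ge1$, apply Lemma 4 for $i=r,\dots,1$, starting from $V^\sharp_{t-1}$. Each application leaves the required properties intact in the arguments not yet treated. Maximizing over $a$ and using (2) proves the claim.

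Consequently,
$$\operatorname{val}(\mathcal P)\le v\le(1+\delta)^{rH}\big(\operatorname{val}(\mathcal Q)+rH(k+1)\tau\big).$$
The argument so far works for all $\delta,\tau\in(0,1)$. Letting them tend to zero shows that $\operatorname{val}(\mathcal Q)\ge\operatorname{val}(\mathcal P)\ge\lambda^{rH}$. For the chosen parameters we conclude that
$$v\le e^{\varepsilon/4}(1+\varepsilon/4)\operatorname{val}(\mathcal Q)\le(1+\varepsilon)\operatorname{val}(\mathcal Q).$$

*Running time.* A grid entry takes $O(\log(1/\tau)/\delta)=N^{O(1)}$ values, so $|G^i|=N^{O(k)}$. We solve $N^{O(kr)}$ linear programs with $N^{O(k)}$ variables each. Rounding keeps the bit size of every table entry polynomial in $N$. Step 1 takes time $N^{O(r)}$.

*The abstraction.* For $r=1$, the tables and the optimal solutions of (5) form a splitting scheme with $G_t=G^1$. For $g=e_\top$, use coefficient one on $e_\top$. Lemma 3 gives an abstraction of value at most $v$, and Theorem 1 gives $v\le(1+\varepsilon)\operatorname{opt}_k(\mathcal P)$. ∎

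### C. Refinement and nested specifications

Theorem 2 gives a refinement loop. Run Algorithm 1 for $k=1,2,\dots$, and stop as soon as $v\le(1+\varepsilon)p$. This proves $\operatorname{val}(\mathcal P)\le(1+\varepsilon)p$.

A failed round shows that *no* choice of width-$k$ abstractions proves the bound $p$. So if width $k^*$ suffices, the loop stops in time $N^{O(k^*r)}$. If it still fails when $k$ reaches the largest component width, then $\operatorname{val}(\mathcal P)>p$, because each component is an abstraction of itself.

The guarantee extends to the logic of [1]. Its safety formulas $\chi$ and liveness formulas $\psi$ are given by
$$\chi::=\mathit{true}\mid\alpha\mid\chi\wedge\chi\mid\chi\vee\chi\mid P_{\unlhd p}[\psi\,\mathcal U^{\le h}\psi],$$
$$\psi::=\mathit{true}\mid\alpha\mid\psi\wedge\psi\mid\psi\vee\psi\mid\neg P_{\unlhd p}[\psi\,\mathcal U^{\le h}\psi],$$
where $\alpha$ is an atomic proposition and $\unlhd\in\{\le,<\}$. Each probabilistic operator quantifies over observation-based adversaries that start in the current state. Let $\chi^\varepsilon$ be $\chi$ with every threshold multiplied by $1+\varepsilon$.

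**Corollary 1.** Let $\mathcal P$ be a rational POMDP with atomic propositions, and let $N$ also include the size of $\chi$ and the sum of its horizons. There is an algorithm with running time $N^{O(k)}$ that accepts whenever some weighted system of width at most $k$ safely simulates $\mathcal P$ and satisfies $\chi$. It accepts only if $\mathcal P\models\chi^\varepsilon$.

*Proof.* Compute a set $C(\cdot)$ of concrete states for each subformula, from the inside out, treating propositions and Boolean connectives as usual. For $P_{\unlhd p}[\psi_1\,\mathcal U^{\le h}\psi_2]$, apply the reduction of Section II-B to the sets $C(\psi_1)$ and $C(\psi_2)$. Run Algorithm 1 from each state $s$, with $v=0$ if $s$ was deleted. When $h=0$, use the exact value. Include $s$ if $v\unlhd(1+\varepsilon)p$. Finally, accept if $\bar s\in C(\chi)$.

We claim that for all subformulas,
$$q\models\chi\ \Rightarrow\ s\in C(\chi)\ \Rightarrow\ s\models\chi^\varepsilon,\qquad s\models\psi^\varepsilon\ \Rightarrow\ s\in C(\psi)\ \Rightarrow\ q\models\psi .$$
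The implications involving $q$ are asserted whenever $q$ safely simulates $s$ in a system of width at most $k$. The others are asserted for every $s$. The Boolean cases are immediate.

For a probabilistic operator, the implication to $\chi^\varepsilon$ follows from soundness, because enlarging the two sets can only increase the probability.

For the implication from $q$, reduce the abstract system using its true satisfaction sets. By induction, every state simulating a member of $C(\psi_j)$ satisfies $\psi_j$. Take the pairs $(s',e_{q'})$ of related states that were neither merged nor deleted, together with all pairs $(s',e_\top)$. The weight functions of the safe simulation show that these satisfy Definition 2. By Theorem 2, $v$ is at most $1+\varepsilon$ times the abstract value at $q$. Hence $v\unlhd(1+\varepsilon)p$. ∎

## VI. Lower bounds

### A. The exponent is optimal

The following theorem is proved in the Appendix. Its components are already narrow, so no search for an abstraction is involved.

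**Theorem 3.** Assume ETH. There is a constant $c>0$ such that the following holds for all $k\ge2$ and $r\ge1$ with $kr$ sufficiently large. No algorithm running in time $O(N^{ckr})$ distinguishes $\operatorname{val}(\mathcal P)\le p$ from $\operatorname{val}(\mathcal P)>(1+\varepsilon)p$, where $\varepsilon$ is part of the input and $\mathcal P$ is a composition of $r$ POMDPs, each of width at most $k$ and with at most $k+2$ states.

### B. Abstractions with few states are hard to find

Dinur, Regev and Smyth [18] proved that, for every constant $C\ge2$, it is NP-hard to distinguish 2-colourable 3-uniform hypergraphs from those that are not $C$-colourable.

**Theorem 4.** For every constant $K$ and horizon $H=2$, it is NP-hard to distinguish POMDPs that have a four-state quotient of value $2/3$ from those whose abstractions with at most $K$ states all have value greater than $3/4$.

*Proof.* We use $\mathcal P_\Gamma$. Example 1 covers the 2-colourable case. Suppose that $\mathcal Q$ is an abstraction with at most $K$ states and value at most $3/4$. We show that $\Gamma$ is $C$-colourable for $C=2^{(12K)^K}$.

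For a vertex $u$ put $\xi_u(q)=T^\sharp_u(q,\top)$, and let $\beta(q)=\max_u\xi_u(q)$. For an edge $E$ put $y_E=e_{\bar s^\sharp}T^\sharp_E$. Playing $E$ and then $u$ shows that $y_E\cdot\xi_u\le3/4$ for all $E$ and $u$.

By Definition 2, $y_E\ge\frac13\sum_{u\in E}w_{E,u}$, where $w_{E,u}$ is a convex combination of vectors paired with $u$. Lemma 1 gives $w_{E,u}\cdot\xi_u\ge1$. Also $w_{E,u}(q)\beta(q)\le3y_E(q)\beta(q)\le9/4$.

Define the *cell* of $w_{E,u}$ to be the tuple $(\lfloor5Kw_{E,u}(q)\beta(q)\rfloor)_q$. There are at most $(12K)^K$ cells. If two vectors have the same cell, their inner products with any $\xi_u$ differ by at most $1/5$. Colour each vertex $u$ by the set of cells of the vectors $w_{E,u}$ with $E\ni u$.

Suppose that an edge $E$ is monochromatic, and fix $u\in E$. For each $u'\in E$, the vector $w_{E,u'}$ shares its cell with some $w_{E',u}$, so $w_{E,u'}\cdot\xi_u\ge4/5$. Hence $y_E\cdot\xi_u\ge4/5>3/4$, a contradiction. ∎

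Unless P = NP, no sound polynomial-time refinement procedure can therefore bound the size of its output by any function of the size of the smallest proving quotient.

## VII. Example

We first return to $\mathcal P_\Gamma$. A 2-sparse vector $g$ on the vertices has $B_1(g)=\max_ug(u)\ge|g|/2$. Equality holds for the three uniform pairs into which the distribution on an edge splits. Hence $\operatorname{opt}_2(\mathcal P_\Gamma)=1/2$ for every $\Gamma$.

An optimal abstraction names, at random, one of the two vertices of the edge that were not drawn. It beats the colouring quotient, and it exists whether or not $\Gamma$ can be coloured.

Theorem 1 also gives lower bounds against all abstractions at once. Consider a POMDP with $H=3$ that first draws a hidden $i\in\{1,\dots,n\}$ uniformly, where $n\ge2$. It then displays the unordered pair $\{i,j\}$ for a uniform $j\ne i$. Finally it fails if the adversary names $i$. Its value is $1/2$. For a $k$-sparse vector $g$ on $\{1,\dots,n\}$ with $k\le n$,
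$$B_2(g)=\frac1{n-1}\sum_{i<j}\max(g_i,g_j)=|g|-\frac1{n-1}\sum_{i<j}\min(g_i,g_j)\ge\Big(1-\frac{k-1}{2(n-1)}\Big)|g|.$$
The last step bounds each minimum within the support by the corresponding average. Equality holds when $g$ is uniform on $k$ points, and the uniform distribution is a sum of such vectors. Therefore
$$\operatorname{opt}_k=1-\frac{k-1}{2(n-1)}.$$
Every abstraction that proves the bound $3/4$ thus has width at least $(n+1)/2$, whatever its weights and number of states.

## VIII. Conclusion and Future Work

For finite-horizon safety, the best forward-simulation abstractions of a given width are obtained by revealing information. They can be approximated in polynomial time for each fixed width. The corresponding bound for a composition can be computed with an exponent proportional to $kr$, which is optimal under ETH.

The results concern upper bounds, and the algorithm does not produce a violating adversary. They do not cover backward simulations, in which abstract states stand for beliefs. For unbounded horizons the value cannot be approximated in general [19], so an extension would need further assumptions. It also remains to be seen how well the method performs when grid points are generated on demand.

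## Appendix: Proof of Theorem 3

In 1-in-3-SAT, each clause has three literals and exactly one of them must be true. By the sparsification lemma [17] and the linear reduction from 3-SAT [20], ETH gives a constant $c_0>0$ such that instances with at most $m$ variables and $m$ clauses cannot be decided in time $O(2^{c_0m})$.

Fix $k$ and $r$. Put $\kappa=\lfloor k/2\rfloor$ and $d=\lfloor\kappa r/2\rfloor$, so that $d\ge kr/7$ when $kr\ge21$. Divide the variables into $d$ blocks, and the clauses into $d$ blocks, each of size at most $\lceil m/d\rceil$.

*Actions.* An action $a$ is a variable block together with an assignment to it. Define $b(a)\in\mathbb Z^{2d}$ as follows. Its first $d$ coordinates are the indicator vector of the block. Coordinate $d+j$ is a number in base 4 with one digit for each clause in block $j$. That digit counts the literals of the clause that $a$ makes true. Let $b^*$ have ones in the first $d$ coordinates and all digits equal to one in the others.

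The vectors of $d$ actions sum to $b^*$ exactly when the actions form a solution. Indeed, the first $d$ coordinates force one action per block, and then no digit sum exceeds three.

Put $u(a)=d\,b(a)-b^*$, padded with zeros to length $\kappa r$. The instance is solvable exactly when the vectors $u(a)$ of some $d$ actions sum to zero. Their entries have absolute value at most $L=d\,4^{\lceil m/d\rceil}$.

*Components.* Let $\rho=1+1/(2L)$, so that $\rho^L<2$. Give each component $\kappa$ of the coordinates. Besides $\bar s$ and $\top$, it has states $(j,+)$ and $(j,-)$ for each of its coordinates $j$. These $2\kappa$ states share a label of their own.

From $\bar s$, every action leads uniformly to one of these states. Under action $a$, state $(j,\pm)$ stays in place with probability $\frac12\rho^{\pm u_j(a)}$ and otherwise moves to $\top$. A label tuple is bad exactly when it contains $\top$. Let $H=d+1$.

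*The gap.* The adversary learns nothing before failure, so it amounts to a sequence of $d$ actions after the first step. Let $\sigma$ be the sum of their vectors $u(a)$. The probability of *not* failing is
$$2^{-dr}\prod_{i=1}^r\ \frac1\kappa\sum_{j\text{ in component }i}\frac{\rho^{\sigma_j}+\rho^{-\sigma_j}}2 .$$
Each fraction in the sum is at least one. If $\sigma_j\ne0$, it is at least $1+(\rho-1)^2/(2\rho)\ge1+1/(12L^2)$.

Put $\varepsilon=2^{-dr}/(12\kappa L^2)$ and $p=1-2^{-dr}-\varepsilon$. An unsolvable instance gives value at most $p$. A solvable instance gives value $p+\varepsilon>(1+\varepsilon)p$.

*Size.* There are at most $d\,2^{\lceil m/d\rceil}$ actions, and each probability has $O(L\log L)$ bits. For fixed $k$ and $r$, both $N$ and the construction time are therefore $O(2^{Cm/d})$, where $C$ is an absolute constant. An algorithm running in time $O(N^{ckr})$ would decide the instance in time $O(2^{Cm/d}+2^{7Ccm})$. This contradicts ETH when $c<c_0/(7C)$ and $d>C/c_0$. ∎
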